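# Equivalence of Supervised, Unsupervised, and Agnostic Learnability for Boolean Circuits

Claude

*Autonomous unpublished manuscript*

We show that several learning models that appear more demanding than Valiant's can be reduced to it. All results concern polynomial-time learning from independent examples over the Boolean domain, with arbitrary circuits allowed as hypotheses. Boolean circuits are PAC learnable under unknown circuit-generated distributions, in time polynomial in the sizes of the target and the generator, if and only if all circuit-generated distributions are learnable from unlabeled samples. One direction is due to Xiao; we prove the other. Distribution-free PAC learning of circuits is likewise equivalent to learning the output distributions of randomized circuits, and to agnostic learning of circuits. We also prove, in the distribution-free setting, that an arbitrary concept class is agnostically learnable if and only if unweighted votes of its concepts are PAC learnable, and reliably learnable if and only if unions of its concepts are PAC learnable. Here each concept in a vote or union reads its own block of the input. None of these equivalences rests on an unproved assumption.

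## 1. INTRODUCTION

A learner in the model of Valiant (1984a) receives examples labeled, without error, by an unknown concept from a known class. Haussler, Kearns, Littlestone, and Warmuth (1991) proved that many conventions surrounding this model have no effect on what is polynomially learnable. They also showed that, once the form of the hypothesis is left free, learning amounts to predicting the label of one more example.

Every model in their comparison assumes that correct labels exist and are supplied. Later models drop this assumption. In *agnostic* learning the labels are arbitrary, and the learner competes with the best concept in the class (Kearns *et al.*, 1994b). In *distribution* learning there are no labels, and the learner must reproduce the source of the data (Kearns *et al.*, 1994a). We ask whether these models pose a new kind of computational problem, or whether they too come down to predicting noise-free labels.

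Our main result, in Section 3, answers this for Boolean circuits. Suppose that circuits can be predicted slightly better than chance under every distribution that is itself generated by a circuit. The generator is unknown, and the time may be polynomial in its size. We show that every circuit-generated distribution can then be learned in polynomial time. The hypothesis has small Kullback–Leibler divergence from the source, and it can be both sampled and evaluated. If the predictor works under all distributions, the same proof learns the output distribution of any randomized circuit on inputs drawn from any distribution.

Xiao (2010) proved the reverse implication: learning circuit-generated distributions is at least as hard as PAC learning circuits under such distributions. We know of no earlier proof of ours. The survey of Goldberg *et al.* (2026) compares a chain of successively weaker learning assumptions, running from sequence extrapolation and distribution learning down to heuristic PAC learning. When the target is drawn at random from a samplable prior, such tasks are tied together by their connection with one-way functions (Impagliazzo and Levin, 1990; Blum *et al.*, 1993; Hirahara and Nanashima, 2023). Our targets are worst-case, and there this route meets an obstacle: relative to an oracle, every given circuit can be inverted on average while PAC learning remains hard (Xiao, 2009). Hirahara and Nanashima (2021) obtained worst-case agnostic learning under circuit-generated distributions from the assumption that all of NP has errorless average-case algorithms. Our reduction needs only a predictor.

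The properties we prove equivalent for circuits are all false under standard cryptographic assumptions, so the result is best read as a completeness theorem. If unsupervised learning of circuits is hard for any reason, then so is noise-free supervised learning.

The proof turns decompression into a concept. We hash a long block of data down to about its entropy, and ask the predictor for bits of the block given the hash. What the predictor learns yields a test that real data pass with noticeable probability, while data of higher entropy almost never do. We then fit a calibrated model that passes this test. The predictor is never trained on a distribution that depends on the model being fitted. This matters when its running time depends on the size of the generator, because ordinary boosting could then raise that size to a power in every round.

In Section 4 we treat arbitrary concept classes in the distribution-free setting. It is known that an agnostic learner for a class gives a PAC learner for votes of its concepts, and that a learner with one-sided error gives one for unions (Kearns *et al.*, 1994b; Feldman, 2010; Kalai *et al.*, 2012; Sabato and Tishby, 2012). We prove both converses. It follows that PAC and agnostic learnability coincide for circuits, for formulas, and for finite automata. It also follows that Valiant's problem of learning DNF is equivalent to learning a single monomial reliably. The closest earlier results characterize learning by refutation (Vadhan, 2017; Kothari and Livni, 2018). The device of grouping many examples into one appears in the hardness proofs of Daniely (2016) and Daniely and Shalev-Shwartz (2016).

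Our reductions change the distribution of the examples. We make no claim about learning under a single fixed distribution, or about extrapolating a single dependent sequence.

## 2. MODELS OF POLYNOMIAL LEARNABILITY

### 2.1. Representing Concepts and Sources

Logarithms are to base 2. We write TV for total variation distance, KL for Kullback–Leibler divergence, and $[E]$ for the indicator of a condition $E$. Circuits have fan-in two, and their size counts inputs, gates, and outputs. A *randomized* circuit has additional inputs that receive fair coin flips.

Learning algorithms may be randomized and are given all size and accuracy parameters. Each is equipped with a clock, so that it returns a well-formed output within its time bound whatever examples it receives.

**DEFINITION 2.1.** Concept classes. For a concept class $\mathbf C$, let $C_{n,s}$ be the set of its concepts $c:\{0,1\}^n\to\{0,1\}$ of size at most $s$. We call $\mathbf C$ *polynomially predictable* if some algorithm does the following in time polynomial in $n,s,1/\varepsilon,1/\delta$. For every $c\in C_{n,s}$ and every distribution $D$, given examples $(x,c(x))$ with $x\sim D$, it outputs with probability at least $1-\delta$ a circuit $h$ with $\Pr_D[h(x)\ne c(x)]\le\varepsilon$.

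The name is justified by Theorem 5.1 of Haussler *et al.* (1991).

**DEFINITION 2.2.** Sources. A *source of size $s$* is a pair $(D,G)$. Here $D$ is a distribution on $\{0,1\}^n$, and $G$ is a randomized circuit of size at most $s$ with $n$ ordinary inputs. An *example* is a pair $(x,y)$ with $x\sim D$ and $y\sim G(x)$. The source is a *concept source* if $G$ is deterministic and has one output. It is *unlabeled* if $n=0$, in which case it is simply a distribution generated by a circuit.

We consider two settings. In the **free setting**, $D$ is arbitrary. In the **sampled setting**, $D$ must itself be generated by a circuit of size at most $s$. In both, the learner receives only $s$ and independent examples. It is not shown any of the circuits.

### 2.2. Models for Circuits

Each of the following properties can be asserted in either setting.

*Model 1. Weak Prediction.* The algorithm sees examples and one further instance $x\sim D$, and guesses its label.

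**Property 1.** There are an algorithm and a polynomial $p$ such that, for every concept source of size $s$, the algorithm takes at most $p(s)$ steps and guesses correctly with probability at least $1/2+1/p(s)$. The probability is over the examples, the instance, and the coins.

In the next three models the algorithm must run in time polynomial in $s,1/\varepsilon,1/\delta$ and succeed with probability at least $1-\delta$.

*Model 2. PAC Learning.*

**Property 2.** Some algorithm, for every concept source $(D,G)$ of size $s$, outputs a circuit $h$ with $\Pr_D[h(x)\ne G(x)]\le\varepsilon$.

*Model 3. Learning a Generator.*

**Property 3.** Some algorithm, for every source $(D,G)$ of size $s$, outputs a randomized circuit $G'$ with
$$\mathbf E_{x\sim D}\,\mathrm{TV}(G(x),G'(x))\le\varepsilon .$$

*Model 4. Learning a Next-Bit Model.* A *next-bit model* is a circuit that maps $(x,i,y_1\cdots y_{i-1})$ to a dyadic rational in $(0,1)$, read as the probability that $y_i=1$. For each $x$ it defines a distribution $Q(x)$, which can be sampled and evaluated exactly in polynomial time.

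**Property 4.** Some algorithm, for every source $(D,G)$ of size $s$, outputs a next-bit model with
$$\mathbf E_{x\sim D}\,\mathrm{KL}(G(x)\,\|\,Q(x))\le\varepsilon .$$

We write **Property 3′** and **Property 4′** for the restrictions of these two properties to unlabeled sources. They are forms of the distribution learning problem of Kearns *et al.* (1994a).

### 2.3. Models with Arbitrary Labels

In the last two models the algorithm receives $n,s,\varepsilon,\delta$ and examples $(w,b)$ from an arbitrary distribution $P$ on $\{0,1\}^n\times\{0,1\}$. It runs in time polynomial in $n,s,1/\varepsilon,1/\delta$. It outputs a circuit $h$ that meets the stated requirement with probability at least $1-\delta$. Let $\mathrm{err}(h)=\Pr_P[h(w)\ne b]$.

*Model 5. Agnostic Learning of $\mathbf C$.* We require $\mathrm{err}(h)\le \mathrm{err}(c)+\varepsilon$ for every $c\in C_{n,s}$.

*Model 6. Reliable Learning of $\mathbf C$.* This is the positive reliable model of Kalai *et al.* (2012). We require $\Pr[h=1,b=0]\le\varepsilon$. We also require
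$$\Pr[h=0,b=1]\le\Pr[c=0,b=1]+\varepsilon$$
for every $c\in C_{n,s}$ that has no false positives, that is, for which $\Pr[c=1,b=0]=0$.

## 3. EQUIVALENCE OF SUPERVISED AND UNSUPERVISED LEARNABILITY

**THEOREM 3.1.** *In the free setting, Properties 1, 2, 3, and 4 are equivalent. In the sampled setting, Properties 1, 2, 3, 4, 3′, and 4′ are equivalent.*

We prove the cycle
$$1\Rightarrow4\Rightarrow3\Rightarrow2\Rightarrow1$$
in both settings, and the chain $4\Rightarrow4'\Rightarrow3'\Rightarrow1$ in the sampled setting.

*Proof of Theorem 3.1.* A next-bit model can be converted into a randomized circuit. By the inequalities of Pinsker and Jensen, expected divergence at most $\varepsilon^2$ gives expected variation distance at most $\varepsilon$. Hence $4\Rightarrow3$ and $4'\Rightarrow3'$. The implication $4\Rightarrow4'$ is immediate.

For $3\Rightarrow2$, learn a generator with accuracy $\varepsilon\delta/2$ and confidence parameter $\delta/2$, and fix its coins at random. If the generator is accurate, Markov's inequality bounds by $\delta/2$ the probability that the resulting circuit has error above $\varepsilon$. For $2\Rightarrow1$, take $\varepsilon=\delta=1/8$.

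The remaining implications are $3'\Rightarrow1$, which is Lemma 3.3, and $1\Rightarrow4$, which is Lemma 3.8. ■

Besides the usual Chernoff and Hoeffding bounds, we use three published results. To state the first, call a randomized algorithm Inv an *inverter* if it has the following property. Given a circuit $F$, a number $\eta>0$, and a value of $F$, it runs in time polynomial in $|F|$ and $1/\eta$. Moreover, for uniform $r$,
$$\mathrm{TV}\Big(\big(r,F(r)\big),\ \big(\mathrm{Inv}(F,\eta,F(r)),F(r)\big)\Big)\le\eta .$$

**LEMMA 3.1.**

*Fact 1* (Impagliazzo and Luby, 1989; Håstad *et al.*, 1999; Goldreich *et al.*, 1986). If no inverter exists, then there is a polynomial-time computable family of functions $f_{z,\kappa}:\{0,1\}^{|z|}\to\{0,1\}$, with keys $\kappa$ of length polynomial in $|z|$, that has the following property. For every randomized polynomial-time oracle algorithm and every polynomial $p'$, there are infinitely many inputs $z$ on which the algorithm has advantage less than $1/p'(|z|)$ in distinguishing $f_{z,\kappa}$, for random $\kappa$, from a random function.

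*Fact 2* (Goldreich and Levin, 1989). There is a randomized algorithm that, given $\rho>0$ and an oracle $g:\{0,1\}^N\to\{0,1\}$, outputs a list of strings in time polynomial in $N$ and $1/\rho$. Any $B$ with $\Pr_u[g(u)=\langle u,B\rangle]\ge1/2+\rho$ is on the list with probability at least $1/2$. Inner products are taken modulo 2.

*Fact 3* (syndrome decoding of Reed–Solomon codes; see MacWilliams and Sloane, 1977). Let $2t<M$, and regard a string $B$ of $M^2$ bits as $M$ blocks of $M$ bits. There is a polynomial-time computable string $\mathrm{syn}(B)$ of length $2tM$ with the following property. From $\mathrm{syn}(B)$ and any string that differs from $B$ in at most $t$ blocks, $B$ can be recovered in polynomial time.

Fact 1 is the auxiliary-input form of the cited constructions, in the sense of Ostrovsky and Wigderson (1993). See Applebaum *et al.* (2008) and Xiao (2010) for its use in learning. The next two lemmas follow those works, and we include their short proofs.

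**LEMMA 3.2.** *If Property 1 holds in either setting, or if Property 3′ holds, then an inverter exists.*

*Proof.* We distinguish any family as in Fact 1 from a random function, for all sufficiently long $z$.

Under Property 1, run the predictor on uniform instances labeled by the oracle, and accept if its guess is correct. The functions $f_{z,\kappa}$ have circuits of some size $s$ polynomial in $|z|$. They are therefore accepted with probability at least $1/2+1/p(s)$. A random function is accepted with probability at most $1/2+p(s)2^{-|z|}$.

Under Property 3′, use the oracle $f$ to produce samples $(u,f(u000),\ldots,f(u111))$, with $u$ uniform in $\{0,1\}^{|z|-3}$. Run the learner with $\varepsilon=\delta=1/8$, and draw one string from its hypothesis. Accept if the $u$ in this string appeared in no sample and its eight labels are correct. For $f_{z,\kappa}$ this happens with probability at least $(7/8)^2-o(1)$. For a random function the probability is at most $2^{-8}$. ■

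**LEMMA 3.3** (Xiao, 2010). *Property 3′ implies Property 1 in the sampled setting.*

*Proof.* Let $(D,c)$ be a concept source. The pair $(x,c(x))$ is generated by a circuit of size $O(s)$. Learn a generator for it with $\varepsilon=\delta=1/16$, and write the generator as $r\mapsto(F(r),a(r))$, where $a(r)$ is the label. On instance $x$, predict $a(\mathrm{Inv}(F,\varepsilon,x))$.

Suppose the generator is accurate. Then $a(r)\ne c(F(r))$ with probability at most $\varepsilon$. So the prediction errs with probability at most $2\varepsilon$ when $x$ is distributed as $F(r)$, and at most $3\varepsilon$ when $x\sim D$. The total error probability is at most $3\varepsilon+\delta=1/4$. ■

We turn to $1\Rightarrow4$. We first show how to fit a model of one bit so that it passes a given kind of test. The method is the boosting argument of Trevisan *et al.* (2009), in the form used for outcome indistinguishability by Dwork *et al.* (2021).

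**DEFINITION 3.1.** Let $P$ be a distribution on pairs $(w,b)$, where $w$ is a string of fixed length and $b$ is a bit. A *forecaster* is a circuit $q$ mapping $w$ to a dyadic rational in $[0,1]$. The distribution $P_q$ draws $w$ as in $P$ and then sets $b=1$ with probability $q(w)$.

A *test* is a circuit $T$ that reads $N$ pairs and outputs one bit. An *auditor of cost $S$* is a randomized procedure that, given example oracles for $P$ and $P_q$, writes down a test within $S$ steps. Its *advantage* against $q$ is
$$\Delta(q)=\mathbf E\,T(P^N)-\mathbf E\,T(P_q^N).$$
The expectations are over both $T$ and $N$ fresh pairs. The numbers $S$ and $N$ do not depend on $q$.

**LEMMA 3.4.** *Given an auditor of cost $S$, numbers $0<\gamma,\delta<1$, and examples from $P$, one can find in time polynomial in $S,1/\gamma,1/\delta$ a forecaster $q$ that, with probability at least $1-\delta$, satisfies*

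(a) $\Delta(q)\le\gamma$, *and*

(b) $\big|\mathbf E_P\big((b-q(w))\,[q(w)\ge\theta]\big)\big|\le\gamma$ *for every $\theta\in[0,1]$.*

*Proof.* Let $\lambda$ be the power of two with $\gamma/(16N)<\lambda\le\gamma/(8N)$. We start with $q=0$ and keep all values of $q$ multiples of $\lambda$. For a function $g$ with values in $\{-1,0,1\}$, put
$$\mathrm{cor}(g)=\mathbf E_P\big((b-q(w))g(w)\big).$$

In each round we form a list of candidates. It contains the functions $\pm[q\ge\theta]$ for $\theta=0,\lambda,\ldots,1$. It also contains independent copies of the following random function. Draw $T$ from the auditor, a uniform index $i\le N$, pairs $e_1,\ldots,e_{i-1}$ from $P$, and pairs $e_{i+1},\ldots,e_N$ from $P_q$. Set
$$g(w)=T(e_1,\ldots,e_{i-1},(w,1),e_{i+1},\ldots,e_N)-T(e_1,\ldots,e_{i-1},(w,0),e_{i+1},\ldots,e_N).$$

Here $\mathrm{cor}(g)$ is the increase in acceptance probability when the $i$th pair is drawn from $P$ instead of $P_q$. The expected increases telescope over $i$, so $\mathbf E\,\mathrm{cor}(g)=\Delta(q)/N$.

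If (a) fails, this expectation exceeds $8\lambda$. Since $\mathrm{cor}(g)\le1$, each copy then has $\mathrm{cor}(g)\ge4\lambda$ with probability at least $4\lambda$. If (b) fails, one of the threshold candidates has correlation above $\gamma\ge4\lambda$.

Estimate every candidate's correlation to within $\lambda$ from fresh examples. If all estimates are below $3\lambda$, stop. Otherwise take a candidate $g$ whose estimate is at least $3\lambda$, and replace $q$ by $q+\lambda g$, truncated to $[0,1]$. Truncation cannot increase $(b-q)^2$. So $\mathbf E_P(b-q)^2$ falls by at least
$$2\lambda\,\mathrm{cor}(g)-\lambda^2\ge3\lambda^2 .$$
It therefore suffices to allow $\lambda^{-2}$ rounds.

With polynomially many copies and examples in each round, the following holds with probability at least $1-\delta$. All estimates are accurate, and a candidate of correlation at least $4\lambda$ is present whenever (a) or (b) fails. The procedure then stops at a forecaster satisfying both conditions.

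Finally, the pairs $e_j$ are constants in the circuit for $g$. An update thus uses one copy of the old circuit and adds polynomially many gates, in $S$ and $\log(1/\lambda)$. The sizes add across rounds, and the total time is polynomial. ■

For the next three lemmas, fix a source $(D,G)$ of size $s$. Write the output of $G$ as $(v,b)$, where $b$ is its last bit. Put $w=(x,v)$, and let $P$ be the distribution of $(w,b)$. Let
$$H=\mathbf E_P\log\frac1{P(b\mid w)}\in[0,1]$$
be the conditional entropy of $b$. Because $t\log^2(1/t)<3/2$ on $(0,1]$, we have
$$\mathbf E_P\log^2\frac1{P(b\mid w)}\le3. \tag{1}$$
The same bound holds with any $P_q$ in place of $P$.

Let $\alpha\le1/8$ be a power of two, and set
$$M=Ks/\alpha^3,\qquad N=M^2,\qquad k^*=\lceil M(H+2\alpha)\rceil .$$
Here $K\ge24$ is an integer constant to be chosen in Lemma 3.6. Note that $\alpha M\ge\sqrt M$ and $1\le k^*\le M(H+3\alpha)\le2M$.

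Write $N$ examples from $P$ as $(W,B)$. Here $W$ lists the strings $w$, and $B\in\{0,1\}^N$ lists the bits. Divide $B$ into blocks $B^1,\ldots,B^M$ of length $M$. For $k\le2M$, let $Z=(Z_1,\ldots,Z_M)$ consist of independent uniform $k\times M$ matrices over GF(2). Define
$$\mathrm{enc}_Z(B)=\big(Z_1B^1,\ldots,Z_MB^M,\ \mathrm{syn}(B)\big),$$
taking $t=2\alpha M$ in Fact 3. When $k=k^*$,
$$|\mathrm{enc}_Z(B)|=Mk^*+4\alpha N\le N(H+7\alpha). \tag{2}$$

This is compression with side information (Slepian and Wolf, 1973), concatenated with an outer code in the manner of Forney (1966). Computing the encoding requires no knowledge of the source. The decoder does depend on the source, but we need only its existence.

**LEMMA 3.5.** *Suppose an inverter exists, and let $k=k^*$. Then there is a deterministic circuit Dec with*
$$\Pr\big[\mathrm{Dec}(W,Z,\mathrm{enc}_Z(B))\ne B\big]\le e^{-\alpha M/3}.$$
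*Its size is bounded by a polynomial in $M$ that depends only on the inverter.*

*Proof.* Consider the first block, with strings $w_i=(x_i,v_i)$ for $i\le M$. Call a string in $\{0,1\}^M$ *likely* if its conditional probability given $w_1,\ldots,w_M$ is at least $2^{-M(H+\alpha)}$. By (1) and Chebyshev's inequality, $B^1$ fails to be likely with probability at most $3/(\alpha^2M)\le\alpha/8$.

There are at most $2^{M(H+\alpha)}$ likely strings. The probability that one of them, other than $B^1$, has the same image under $Z_1$ is therefore at most $2^{-\alpha M}\le\alpha/8$. Let $\widehat B$ be the first likely string with image $Z_1B^1$, or the zero string if there is none. Then
$$\Pr[\widehat B\ne B^1]\le\alpha/4 .$$

We now replace $\widehat B$ by an efficient estimate. For fixed $x_1,\ldots,x_M$, let $r$ consist of $Z_1$ and the coins for the $M$ runs of $G$. Let $\beta(r)$ be the string of last bits produced by these runs, and put
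$$F(r)=(v_1,\ldots,v_M,\ Z_1,\ Z_1\beta(r)).$$
A circuit for $F$ can be constructed from $G$ and the $x_i$ in polynomial time. The decoder knows $F(r)$. It computes $r'=\mathrm{Inv}(F,\alpha/2,F(r))$ and outputs $\beta(r')$.

For fixed $x_i$, the string $\widehat B$ is a function of $F(r)$. Applying the guarantee of the inverter and averaging over the $x_i$ gives
$$\Pr[\beta(r')\ne\widehat B]\le\Pr[\beta(r)\ne\widehat B]+\alpha/2\le3\alpha/4 .$$
Hence $\Pr[\beta(r')\ne B^1]\le\alpha$. Fix the coins of the inverter so that this bound is preserved. Since $s$ and $2/\alpha$ are at most $M$, the resulting circuit has size polynomial in $M$.

Apply this circuit to each of the $M$ independent blocks. By the Chernoff bound, more than $2\alpha M$ of the estimates are wrong with probability at most $e^{-\alpha M/3}$. Otherwise Fact 3 recovers $B$. ■

The outer code makes the error exponentially small while the circuit stays polynomial in size. A polynomial-time predictor is therefore unlikely to meet any example on which the decoder fails.

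**LEMMA 3.6.** *Assume Property 1 in the setting to which the source belongs. For a suitable constant $K$, one can compute a number $\rho$, with $1/\rho$ polynomial in $M$, such that*
$$e^{-\alpha^2N/6}+2^{-\alpha N}<\rho/2. \tag{3}$$
*For each $k\le2M$ one can also construct an auditor, of cost polynomial in $M$, that uses only the oracle for $P$. When $k=k^*$, its test $T$ satisfies the following.*

(a) $\mathbf E\,T(P^N)\ge\rho$.

(b) *For every outcome of $T$ and every $W$, at most $2^{N(H+8\alpha)}$ strings $B$ have $T(W,B)=1$.*

*Proof.* An inverter exists by Lemma 3.2. Form a labeled example by drawing $(W,B)\sim P^N$, matrices $Z$, and a uniform $u\in\{0,1\}^N$. Its instance and label are
$$(W,\ Z,\ \mathrm{enc}_Z(B),\ u)\qquad\text{and}\qquad\langle u,B\rangle. \tag{4}$$

Let $k=k^*$. By Lemma 3.5, the label agrees with the concept
$$c(W,Z,e,u)=\langle u,\mathrm{Dec}(W,Z,e)\rangle$$
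except with probability $e^{-\alpha M/3}$. A fixed polynomial $S_0(M)$ bounds the circuit size of $c$. In the sampled setting we can choose $S_0$ so that it also bounds the size of a circuit generating the instances in (4). In either setting, these instances and $c$ form a concept source of size $S_0(M)$.

Let $m=p(S_0(M))$, with $p$ as in Property 1, and let $\rho=1/(4m)$. Let $L$ bound the length of the list in Fact 2 for these $N$ and $\rho$. Both $m$ and $L$ are bounded by polynomials in $M$ that do not depend on $K$. Since $\alpha M\ge\sqrt M$ and $M\ge K$, a sufficiently large $K$ gives (3), together with
$$(m+1)e^{-\alpha M/3}\le2\rho,\qquad L\le2^{\alpha N}.$$

Give the predictor $m$ examples of the form (4) and one further instance. Except with probability $2\rho$, all $m+1$ labels agree with $c$. It therefore predicts $\langle u,B\rangle$ with probability at least $1/2+4\rho-2\rho=1/2+2\rho$.

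Now fix everything except the vector $u$ of the last instance. The advantage over $1/2$ is never more than $1/2$. So with probability at least $2\rho$ over what was fixed, the prediction is correct for at least a fraction $1/2+\rho$ of the vectors $u$.

The auditor, for any $k$, works as follows. It draws the $m$ training examples, fresh matrices $Z$, and coins for the predictor and for Fact 2. It builds all of these into $T$. On input $(W,B)$, the test computes $e=\mathrm{enc}_Z(B)$. It runs the algorithm of Fact 2 with the oracle
$$u\mapsto\text{the prediction on }(W,Z,e,u),$$
and accepts if $B$ is on the list. Because the predictor is clocked, the cost is polynomial for every $k$.

When $k=k^*$, the test accepts $P^N$ with probability at least $2\rho\cdot\frac12$, which is (a). For fixed $T$ and $W$, the list depends on $B$ only through $e$. By (2), at most $L\,2^{N(H+7\alpha)}$ strings are accepted, which gives (b). ■

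The next step converts this evidence of low entropy into an accurate forecaster. It parallels the characterization of conditional pseudoentropy by Vadhan and Zheng (2012). For a forecaster with values in $(0,1)$, let
$$\mathrm{loss}_P(q)=\mathbf E_P\Big(b\log\frac1{q(w)}+(1-b)\log\frac1{1-q(w)}\Big).$$

**LEMMA 3.7.** *Under the assumption of Lemma 3.6, one can find in time polynomial in $s,1/\alpha,1/\delta$ a forecaster $\tilde q$ with values in $[\alpha,1-\alpha]$ such that, with probability at least $1-\delta$,*
$$\mathrm{loss}_P(\tilde q)\le H+17\alpha .$$

*Proof.* For each $k\le2M$, apply Lemma 3.4 to the auditor of Lemma 3.6. Use $\gamma=\min(\rho/2,\alpha^2)$ and confidence parameter $\delta/2$. Consider the forecaster $q$ obtained for $k=k^*$, and suppose that this run succeeded. Then
$$\mathbf E\,T(P_q^N)\ge\rho-\gamma\ge\rho/2. \tag{5}$$

Let $H_q$ be the conditional entropy of $b$ given $w$ under $P_q$. We claim that $H_q\le H+10\alpha$. Under $P_q$, the variable $X=\log(1/P_q(b\mid w))$ is nonnegative, with mean $H_q$ and second moment at most 3. Hence $\mathbf E e^{-tX}\le e^{-tH_q+3t^2/2}$ for $t\ge0$. Taking $t=\alpha/3$ and applying Markov's inequality to $N$ independent copies gives
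$$\Pr\Big[\sum_i X_i\le N(H_q-\alpha)\Big]\le e^{-\alpha^2N/6}.$$

Suppose $H_q>H+10\alpha$. Outside the event just bounded, the string $B$ has conditional probability at most $2^{-N(H+9\alpha)}$ given $W$. By Lemma 3.6(b), the accepted strings of this kind have total conditional probability at most $2^{-\alpha N}$. Thus
$$\mathbf E\,T(P_q^N)\le e^{-\alpha^2N/6}+2^{-\alpha N},$$
which contradicts (3) and (5). This proves the claim.

Let $\tilde q$ be $q$ truncated to $[\alpha,1-\alpha]$. Then $\tilde q\ge(1-\alpha)q$ and $1-\tilde q\ge(1-\alpha)(1-q)$. Consequently
$$\mathrm{loss}_{P_q}(\tilde q)\le H_q+\log\frac1{1-\alpha}\le H+12\alpha .$$

It remains to pass from $P_q$ to $P$. We have
$$\mathrm{loss}_P(\tilde q)-\mathrm{loss}_{P_q}(\tilde q)=\mathbf E_P\Big((b-q)\log\frac{1-\tilde q}{\tilde q}\Big).$$
The logarithm is a monotone function of $q$, bounded in absolute value by $\log(1/\alpha)$. On the finitely many values of $q$ it is therefore a linear combination of the functions $[q\ge\theta]$, including $\theta=0$. The coefficients have total absolute value at most $3\log(1/\alpha)$. By Lemma 3.4(b), the difference is at most $3\gamma\log(1/\alpha)\le3\alpha$. So $\mathrm{loss}_P(\tilde q)\le H+15\alpha$.

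The learner does not know $k^*$. It truncates all $2M$ forecasters, estimates their losses to within $\alpha$ from fresh examples, and returns the one with the least estimate. The loss on a single example is at most $\log(1/\alpha)$, so polynomially many examples give total failure probability at most $\delta/2$. The selection adds at most $2\alpha$ to the loss. ■

**LEMMA 3.8.** *In either setting, Property 1 implies Property 4.*

*Proof.* Let $(D,G)$ be a source of size $s$. Pad its output $y$ with zeros to a length $\ell\le2s$ that is a power of two. Define a new randomized circuit that runs $G$ and chooses $i\le\ell$ uniformly. It outputs $v=(i,y_1\cdots y_{i-1})$, padded to a fixed length, followed by $b=y_i$.

This circuit and $D$ form a source of size polynomial in $s$, in the same setting. Its examples can be made from those of $(D,G)$. Apply Lemma 3.7 to it, with $\alpha$ the largest power of two not exceeding $\varepsilon/(34s)$.

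The quantity $\mathrm{loss}_P(\tilde q)-H$ is the average over $i$ of the expected divergence between the true and the forecast law of $y_i$, given $x$ and the earlier bits. Each of these $\ell$ terms is nonnegative. Use $\tilde q$ as a next-bit model for the unpadded positions. By the chain rule,
$$\mathbf E_{x\sim D}\,\mathrm{KL}(G(x)\,\|\,Q(x))\le17\alpha\ell\le\varepsilon. \qquad ■$$

This completes the proof of Theorem 3.1. The same lemmas handle noisy labels in the sampled setting.

**COROLLARY 3.1.** *The properties of Theorem 3.1 hold in the sampled setting if and only if the following task can be solved in time polynomial in $s,1/\varepsilon,1/\delta$. Given examples $(w,b)$ generated by an unknown circuit of size $s$, output with probability at least $1-\delta$ a circuit whose error is within $\varepsilon$ of the least error of any function of $w$.*

*Proof.* The task includes Property 2. Conversely, apply Lemma 3.7 to the unlabeled source that generates $(w,b)$. By Pinsker's inequality, $\mathbf E|P(1\mid w)-\tilde q(w)|\le\sqrt{17\alpha}$. The error of $[\tilde q\ge1/2]$ exceeds the least possible error by at most twice this amount. Take $\alpha\le\varepsilon^2/68$. ■

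## 4. AGNOSTIC LEARNABILITY AND PREDICTION

We now allow any concept class $\mathbf C$ over the Boolean domain. All distributions in this section are arbitrary, and no inverter is used.

**DEFINITION 4.1.** The class $\mathrm{VOTE}(\mathbf C)$ consists of the concepts
$$(x_1,\ldots,x_M)\mapsto\big[c_1(x_1)+\cdots+c_M(x_M)\ge\theta\big],$$
where $x_j\in\{0,1\}^n$, $c_j\in C_{n,s}$, and $\theta\in\{1,\ldots,M\}$. The class $\mathrm{UNION}(\mathbf C)$ is the subclass with $\theta=1$. A learner for either class is given $n,s,M$ and may use time polynomial in them.

The first lemma is the known direction, discussed in the introduction.

**LEMMA 4.1.** *If $\mathbf C$ is agnostically learnable, then $\mathrm{VOTE}(\mathbf C)$ is polynomially predictable. If $\mathbf C$ is reliably learnable, then $\mathrm{UNION}(\mathbf C)$ is polynomially predictable.*

*Proof.* By Schapire (1990), it suffices to find, with high probability and under every distribution, a hypothesis whose accuracy exceeds $1/2$ by an inverse polynomial.

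If either label has probability at least $1/2+1/(8M)$, a constant hypothesis has that accuracy. Suppose neither does. At least $\theta$ of the values $c_j(x_j)$ are correct on a positive example, and at least $M-\theta+1$ are correct on a negative one. Their average accuracy is thus at least
$$\Big(\frac12-\frac1{8M}\Big)\Big(1+\frac1M\Big)\ge\frac12+\frac1{4M}.$$
When $\theta=1$, none of them has false positives.

For each $j$, run the given learner on the pairs consisting of $x_j$ and the label, with $\varepsilon=1/(16M)$. In either model its error exceeds that of $c_j$ by at most $2\varepsilon$. So one of these $M$ hypotheses, or one of the two constants, has accuracy at least $1/2+1/(8M)$. Testing on fresh examples finds one with accuracy at least $1/2+1/(16M)$. ■

For the converse we use a predictor to tell two distributions apart. As in the two-oracle model of Haussler *et al.* (1991), one oracle supplies the positive examples and another the negative ones. The two distributions may overlap almost entirely, but long tuples drawn from them can be separated by a vote. We write $U(c)$ for $\Pr_{x\sim U}[c(x)=1]$.

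**LEMMA 4.2.** *Suppose $\mathrm{VOTE}(\mathbf C)$ is polynomially predictable. Given $n,s,\beta$ and oracles for distributions $U,V$ on $\{0,1\}^n$, one can produce in time polynomial in $n,s,1/\beta$ a circuit $R$ on $M$ points, where $M$ depends only on $n,s,\beta$. If some $c\in C_{n,s}$ has $U(c)-V(c)\ge\beta$, then*
$$\mathbf E\,R(U^M)-\mathbf E\,R(V^M)\ge1/2 .$$
*If only $\mathrm{UNION}(\mathbf C)$ is assumed polynomially predictable, the same holds provided that also $V(c)=0$.*

*Proof.* To make an example, flip a coin $a$. Draw $M$ points from $U$ if $a=1$ and from $V$ otherwise, and label the tuple $a$.

Consider the vote with every $c_j=c$ and $\theta=\lceil M(V(c)+\beta/2)\rceil$. By Hoeffding's inequality, it differs from $a$ with probability at most $e^{-\beta^2M/2}$. If $V(c)=0$ we may instead take $\theta=1$. The probability is then at most $(1-\beta)^M\le e^{-\beta^2M/2}$.

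With $\varepsilon=\delta=1/16$, the learner uses at most $m$ examples, where $m$ is polynomial in $n,s,M$. Take $M=\lceil K'ns/\beta^4\rceil$ for a sufficiently large constant $K'$. Then $\beta^2M\ge\sqrt M$, and so $(m+1)e^{-\beta^2M/2}\le1/8$.

Run the learner and let $R$ be its hypothesis. Except with probability $1/8$, the training examples and one fresh example are all labeled as the vote labels them. So $R$ predicts the fresh label with probability at least $1-1/8-1/16-1/16=3/4$. This is the required inequality. ■

The final step below, which passes from a calibrated forecaster to a classifier, follows Gopalan *et al.* (2023).

**LEMMA 4.3.** *If $\mathrm{VOTE}(\mathbf C)$ is polynomially predictable, then $\mathbf C$ is agnostically learnable.*

*Proof.* Put $\beta=\gamma=\varepsilon/8$. We define an auditor. Let $U$ and $V$ be the distributions of $w$ given $b=1$ under $P$ and $P_q$, respectively. The auditor runs Lemma 4.2, simulating its oracles by rejection sampling with a cutoff. Its test applies $R$ to the first $M$ points with label 1 among the $N$ input pairs. If the cutoff is reached, or there are too few such points, the test outputs 0.

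Choose the cutoff and $N$, both polynomial, so that these shortages have total probability at most $1/16$ whenever label 1 has probability at least $\gamma$ under both $P$ and $P_q$. If in addition the hypothesis of Lemma 4.2 is met, then
$$\Delta(q)\ge\frac12-\frac2{16}=\frac38 .$$

Let $q$ satisfy (a) and (b) of Lemma 3.4 for this auditor. We claim that
$$\mathbf E\big(c\,(b-q)\big)\le\varepsilon/4\qquad\text{for all }c\in C_{n,s}. \tag{6}$$
All expectations here are under $P$.

Suppose that (6) fails for some $c$. Put $\pi=\mathbf E\,b$ and $\pi'=\mathbf E\,q$. Then $\pi>\varepsilon/4$. Condition (b) with $\theta=0$ gives $|\pi-\pi'|\le\gamma$, so $\pi'\ge\gamma$. Since $\mathbf E(cq)\le\pi'$,
$$U(c)-V(c)=\frac{\mathbf E(cb)}{\pi}-\frac{\mathbf E(cq)}{\pi'}\ge\frac{\mathbf E(c\,(b-q))-\gamma}{\pi}\ge\beta .$$
Thus $\Delta(q)\ge3/8>\gamma$, contrary to (a). This proves (6).

Output $h=[q\ge1/2]$. For every $c\in C_{n,s}$,
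$$\mathrm{err}(h)-\mathrm{err}(c)=\mathbf E\big((c-h)(2q-1)\big)+2\,\mathbf E\big(c\,(b-q)\big)-2\,\mathbf E\big(h\,(b-q)\big).$$
The first term is at most 0 by the choice of $h$. The second is at most $\varepsilon/2$ by (6). The third is at most $2\gamma$ by (b). The sum is less than $\varepsilon$. ■

**LEMMA 4.4.** *If $\mathrm{UNION}(\mathbf C)$ is polynomially predictable, then $\mathbf C$ is reliably learnable.*

*Proof.* Put $\beta=\varepsilon^2/2$ and $\gamma=\varepsilon^2/4$. This time let $U$ and $V$ be the distributions of $w$ given $b=0$ under $P_q$ and $P$, respectively. Build the auditor as before, except that its test applies $1-R$ to the first $M$ points with label 0. Let $q$ satisfy (a) and (b) of Lemma 3.4.

Let $c\in C_{n,s}$ have no false positives, and suppose that $\mathbf E(c\,(1-q))>\beta$. Then label 0 has probability above $\beta$ under $P_q$. By (b), it has probability at least $\beta-\gamma=\gamma$ under $P$. Also $U(c)>\beta$ and $V(c)=0$. Hence $\Delta(q)\ge3/8>\gamma$, contrary to (a). Therefore
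$$\mathbf E\big(c\,(1-q)\big)\le\varepsilon^2/2 .$$

Output $h=[q\ge1-\varepsilon/2]$. Markov's inequality gives $\Pr[c=1,h=0]\le\varepsilon$, and so
$$\Pr[h=0,b=1]\le\Pr[c=0,b=1]+\varepsilon .$$
Finally, by (b),
$$\Pr[h=1,b=0]=\mathbf E\big(h\,(1-q)\big)-\mathbf E\big(h\,(b-q)\big)\le\varepsilon/2+\gamma\le\varepsilon. \qquad ■$$

**THEOREM 4.1.** *Let $\mathbf C$ be any concept class over the Boolean domain. For distribution-free polynomial-time learning with circuits as hypotheses:*

(a) *$\mathbf C$ is agnostically learnable if and only if $\mathrm{VOTE}(\mathbf C)$ is polynomially predictable.*

(b) *$\mathbf C$ is reliably learnable if and only if $\mathrm{UNION}(\mathbf C)$ is polynomially predictable.*

*Proof.* Combine Lemmas 4.1, 4.3, and 4.4. ■

**COROLLARY 4.1.** *Each of the following classes is agnostically learnable if and only if it is polynomially predictable: Boolean circuits, Boolean formulas, and deterministic finite automata on strings of a given length. In particular, agnostic learnability of circuits is equivalent to Properties 1–4 in the free setting.*

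*Proof.* Agnostic learnability implies predictability. For the converse it suffices to show that each class contains its own votes, with a polynomial increase in size. For circuits this is clear. For formulas it follows from the existence of polynomial-size formulas for majority (Valiant, 1984b). An automaton for a vote stores its position in the input, the number of blocks accepted so far, and the state of the automaton reading the current block. This takes $O(nM^2s)$ states. ■

**COROLLARY 4.2.** *Over the Boolean domain:*

(a) *DNF is polynomially predictable if and only if monomials are reliably learnable.*

(b) *Unions of halfspaces are polynomially predictable if and only if halfspaces are reliably learnable.*

(c) *Depth-two threshold circuits with unit weights at the output gate are polynomially predictable if and only if halfspaces are agnostically learnable.*

*The size of a target is its number of terms, halfspaces, or gates, respectively.*

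*Proof.* A monomial or halfspace in one block of variables is also one in all the variables. So the relevant UNION or VOTE class is contained in the class named on the left.

Conversely, a concept from the class on the left is a member of the relevant UNION or VOTE class, evaluated at $(x,\ldots,x)$. Copies of the empty concept may be added to bring the number of blocks up to the given size bound. The two prediction problems thus reduce to each other, and Theorem 4.1 applies. ■
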